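\documentclass{amsart}
\usepackage{amssymb,enumerate,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Moving anchors under a reverse Lipschitz condition]{Moving anchors under a reverse Lipschitz condition: acceleration without restarts and the optimal linear rate in the differentiable case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
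The Tikhonov regularized Arrow--Hurwicz system approaches its equilibrium at the rate $\OO(1/t)$ when its operator is reverse Lipschitz. We ask how fast any method can be under this hypothesis, counting resolvent evaluations with a fixed step size. Let $\sin\theta$ be the contraction factor of the proximal point algorithm. In an infinite-dimensional Hilbert space, no deterministic method guarantees a factor below $r=\sin(2\theta/3)/\sin((\pi+2\theta)/3)$, even for affine monotone operators. We give an iteration with a moving anchor and explicit stationary coefficients that converges weakly for every maximally monotone operator with a zero. Under an error bound with known constant, it converges at an accelerated linear rate, without restarts and without uniqueness of the zero. If the resolvent is also differentiable at the limit, it attains the factor $r$. For large step sizes, no deterministic method attains $r$ on all nonsmooth operators. For nonsmooth reverse Lipschitz operators and small step sizes, anchoring at an exponentially weighted moving average achieves at least $78\%$ of the optimal exponent.
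\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Given real Hilbert spaces $X$ and $Y$, a bounded linear operator $A:X\to Y$, a vector $b\in Y$, and a convex function $f:X\to\RR$ whose gradient is Lipschitz on bounded sets, we start from the problem
\begin{equation}\tag{P}\label{P}
\min\,\{f(x):Ax=b\}.
\end{equation}
Its primal-dual solutions are the zeros of the maximally monotone operator
\begin{equation}\label{eq:T}
T(x,\lambda)=(\nabla f(x)+A^{*}\lambda,\ b-Ax)
\end{equation}
on $H=X\times Y$. We write $Z$ for the set of zeros and always assume $Z\neq\emptyset$. The Arrow--Hurwicz flow $\dot z+Tz=0$ may circle around $Z$ forever. Building on Cominetti et al.~\cite{CPS} and Bo\c{t} and Nguyen \cite{BN}, Battahi, Chbani, Niederl\"ander, and Riahi \cite{BCNR} therefore study the system
\begin{equation}\tag{AHT}\label{AHT}
\dot z+Tz+\varepsilon(t)z=0,
\end{equation}
which is anchored at the origin. They obtain a rate for the distance to $Z$ under the reverse Lipschitz condition, with $\alpha>0$,
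\begin{equation}\tag{L}\label{L}
\norm{g-g'}^{2}\geq\alpha\norm{z-z'}^{2}\qquad\text{whenever $g\in Tz$ and $g'\in Tz'$}.
\end{equation}
Their best rate is $\OO(1/t)$, reached for $\varepsilon(t)=1/t$. No other choice of $\varepsilon$ improves it in general; see Section \ref{sec6}. This leaves open how fast a method can be under \eqref{L} once the anchor is allowed to move.

Since a differential system can be sped up by a change of time, the question needs a unit of cost. We fix $h>0$ and count evaluations of the resolvent $J=(\id+hT)^{-1}$, that is, implicit steps of the flow. From now on $T$ is any maximally monotone operator on a real Hilbert space $H$, and
\[
a=\frac{1}{h\sqrt{\alpha}},\qquad\theta=\arctan a .
\]
We also use the error bound
\begin{equation}\tag{E}\label{E}
\norm{g}^{2}\geq\alpha\dist(z,Z)^{2}\qquad\text{whenever $g\in Tz$},
\end{equation}
which follows from \eqref{L} but allows many zeros. By Rockafellar \cite{Ro} and Luque \cite{Lu}, the proximal point algorithm contracts the distance to $Z$ under \eqref{E} by the factor $\sin\theta$. This is tight \cite{TY}, and for large $a$ it means that order $a^{2}$ steps are needed to halve the error. The accelerated order $a$ is obtained by restarting an averaged or a Halpern iteration \cite{AHLL,PR,LY,LCYW}. The sharp residual bound for Halpern's method \cite{Ha,Ki,Li} gives the restarted scheme the factor $\min_{n}(a/n)^{1/n}$. Park and Ryu \cite{PR} found the exact optimal rate for strongly monotone operators, but that class excludes the rotations for which \eqref{L} is designed.

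Our main result concerns the number
\begin{equation}\label{eq:r}
r=\frac{\sin(2\theta/3)}{\sin((\pi+2\theta)/3)}
\end{equation}
and the iteration, started at any $y_{0}\in H$,
\begin{equation}\tag{M}\label{M}
z_{k}=Jy_{k},\qquad g_{k}=y_{k}-z_{k},\qquad y_{k+1}=y_{0}-\sum_{j=0}^{k}K_{k+1-j}\,g_{j}.
\end{equation}
The real coefficients $K_{j}$ depend only on $a$ and are given in \eqref{eq:Kj}. This is a Halpern iteration whose anchor is a moving affine average of the past (Remark \ref{rm:anchor}), and it has no restarts or safeguards. We prove the following.
\begin{enumerate}[(i)]
\item For every maximally monotone $T$ with a zero, $z_{k}$ converges weakly to some $z_{\infty}\in Z$ (Theorem \ref{th:weak}).
\item Under \eqref{E}, with absolute constants $c,C>0$ (Theorem \ref{th:acc}),
\[
\norm{z_{k}-z_{\infty}}\leq C(1+a)\norm{g_{0}}\,\e^{-ck/(1+a)}\qquad\forall k\geq0.
\]
\item If, in addition, $J$ is Fr\'echet differentiable at $z_{\infty}$, then (Theorem \ref{th:exact})
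\[
\limsup_{k\to+\infty}\norm{z_{k}-z_{\infty}}^{1/k}\leq r.
\]
\item If $H$ is infinite-dimensional, then for every deterministic method there is an affine operator satisfying \eqref{L}, with zero $\bar z\neq0$, on which the error after $k$ evaluations is at least $r^{k}\norm{\bar z}$ for all $k$ (Theorem \ref{th:lower}).
\end{enumerate}
Thus $r$ is the exact optimal factor for operators whose resolvent is differentiable at their zeros. As $a\to+\infty$, its exponent $\ln(1/r)\sim4/(3\sqrt3\,a)$ is more than twice the exponent $1/(\e a)$ guaranteed by restarting.

The differentiability assumption cannot be removed. As $a\to0$, the optimal factor over all operators satisfying \eqref{L} is asymptotic to $\sin\theta$, whereas $r/\sin\theta\to4/(3\sqrt3)<1$ (Corollary \ref{co:opt}). So for large steps, nonlinear monotone inclusions are strictly harder than affine ones. For small steps we obtain an explicit rate without differentiability from the system
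\begin{equation}\tag{AHA}\label{AHA}
\dot z+Tz+\varepsilon(z-w)=0,\qquad\dot w=\beta(z-w),
\end{equation}
whose anchor $w$ is an exponentially weighted moving average of $z$. Under \eqref{L}, its discretization has an exponent asymptotic to $2\varphi^{-5/2}/a$, where $\varphi$ is the golden ratio. This is just over $78\%$ of $\ln(1/r)$.

Several ingredients are classical. For linear systems, optimal convergence factors and stationary methods attaining them come from conformal maps; see Eiermann et al.~\cite{ENV} and Nevanlinna \cite{Ne}. In the affine case, \eqref{eq:r} is a computation within that theory, and (iv) combines it with Nemirovsky's resisting oracle \cite{Nem}. Local versions for nonlinear equations and games appear in \cite{GNV,Az}, and Jia et al.~\cite{JSY} study polynomial acceleration of the proximal point method with safeguards. Such methods need not converge globally: in smooth convex minimization the conformal construction gives the heavy ball method, which can cycle \cite{LRP}. Our main observation is that the optimal kernel for \eqref{L} has positive real part. It is positive enough for a passivity argument, in the spirit of Zames and Falb \cite{ZF}, to give global convergence and acceleration as well. Filtered anchors as in \eqref{AHA} were used for saddle flows by You and Mallada \cite{YM}, and other moving anchors by Alcala et al.~\cite{ACS}. A gap between quadratic and general problems is known in strongly convex minimization \cite{DT}.

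We do not determine the exact optimal factor for nonsmooth operators at a fixed step size. Also, our lower bounds concern general monotone operators, and do not exclude faster methods that exploit the block structure of \eqref{eq:T}.

\section{Preliminaries on a memory kernel}\label{sec2}
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Put
\[
\delta=1-r,\qquad K_{\infty}=\frac{4a(1-r^{2})}{3\sqrt3\,r}.
\]
By \eqref{eq:r}, we have $0<r<1$ and
\begin{equation}\label{eq:asy}
r\sim\frac{4a}{3\sqrt3}\quad\text{as $a\to0$},\qquad\delta\sim\frac{4}{3\sqrt3\,a}\quad\text{as $a\to+\infty$}.
\end{equation}
By continuity in $a$, it follows that
\begin{equation}\label{eq:comp}
K_{\infty},\quad(1+a)\delta,\quad a\delta/r\qquad\text{all lie in $[c,C]$}.
\end{equation}

We first describe the exterior conformal map of a half-disc; cf.~\cite{CS}. For $s\in[-1,1]$, let
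\[
\eta(s)=\frac{1+i\sqrt3\,s}{2},\qquad\omega(s)=\frac{(1-s^{2})^{3/2}}{1+3s^{2}}.
\]
The points $\eta(s)$ form a chord of the unit circle. The cotangent maps the strip $|\re\chi|<\pi/2$ conformally onto the complement of $[-i,i]$ in the Riemann sphere. We may therefore define $F$ off the chord by
\[
F(\xi)=\cot\frac{3\chi}{2},\qquad\text{where}\quad\xi=\frac12+\frac{\sqrt3}{2}\cot\chi=\frac{\sin(\chi+\pi/3)}{\sin\chi},\quad|\re\chi|<\frac\pi2 .
\]
Let $D=\{u\in\mathbb C:\re u\leq0,\ |u|\leq1\}$.

\begin{lemma}\label{lm:F}
The function $F$ has the following properties:
\begin{enumerate}[(i)]
\item it maps $\{|\xi|>1\}$ conformally onto $\mathbb C\setminus D$, and extends continuously to the unit circle with values in $D$;
\item it is given by
\[
F(\xi)=\frac{4\xi-2}{3\sqrt3}-\frac{\sqrt3}{2\pi}\int_{-1}^{1}\frac{\omega(s)}{\xi-\eta(s)}\dd s;
\]
\item if $\re\xi\geq1$, then $\re F(\xi)\geq c\,\big(\re\xi-1+\min\{1,|\xi-1|^{2}\}\big)$.
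\end{enumerate}
\end{lemma}
\begin{proof}
Write $\chi=\chi_{1}+i\chi_{2}$. We use the identities
\begin{equation}\label{eq:trig}
|\xi|^{2}-1=\frac{\sqrt3\,\sin(2\chi_{1}+\pi/3)}{2|\sin\chi|^{2}},\qquad
F(\xi)=\frac{\sin3\chi_{1}-i\sinh3\chi_{2}}{\cosh3\chi_{2}-\cos3\chi_{1}}.
\end{equation}

{\it (i)} The region $|\xi|>1$ corresponds to $-\pi/6<\chi_{1}<\pi/3$, that is, to $-\pi/4<\re\phi<\pi/2$ for $\phi=3\chi/2$. The cotangent is injective on this strip. It maps $0<\re\phi<\pi/2$ onto the open right half-plane, and $|\re\phi|<\pi/4$ onto the exterior of the closed unit disc. The union of these sets is the complement of $D$. Continuity at the ends of the chord holds because $F\to\mp i$ as $\chi_{2}\to\pm\infty$.

{\it (ii)} Use the variable $t=\cot\chi=(2\xi-1)/\sqrt3$. The function $F-2t/3$ is bounded and holomorphic off $[-i,i]$, and vanishes at infinity. The right and left sides of the point $t=is$ correspond to $\chi_{1}=\pi/2$ and $\chi_{1}=-\pi/2$, with $\tanh\chi_{2}=-s$. By \eqref{eq:trig}, the right limit of $F$ minus its left limit is $-2/\cosh3\chi_{2}=-2\omega(s)$. Cauchy's formula gives
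\[
F=\frac{2t}{3}-\frac1\pi\int_{-1}^{1}\frac{\omega(s)}{t-is}\dd s,
\]
which is the assertion.

{\it (iii)} If $\re\xi\geq1$ and $\xi\neq1$, then $|\xi|>1$ and $\re t>0$. Hence $0<\chi_{1}<\pi/3$ and $\re F(\xi)>0$. Near $\xi=1$, that is, near $\chi=\pi/3$, the identities \eqref{eq:trig} give
\[
\re F(\xi)\geq c(|\xi|^{2}-1)=c\big(2(\re\xi-1)+|\xi-1|^{2}\big).
\]
For large $|\xi|$, part {\it (ii)} gives $\re F(\xi)\geq c\re\xi$. Compactness covers the remaining points.
\end{proof}

We now define
\[
K(\zeta)=\sum_{j\geq0}K_{j}\zeta^{j}=aF(\xi(\zeta)),\qquad\xi(\zeta)=\frac{1-r^{2}\zeta}{r(1-\zeta)}.
\]
The M\"obius map $\xi(\cdot)$ sends the disc $|\zeta|<1/r$ onto the exterior of the closed unit disc. So $K$ maps this disc conformally onto the complement of $aD$ in the sphere, with a simple pole at $\zeta=1$. Its coefficients are real. The point $\xi(0)=1/r$ corresponds to $\chi=2\theta/3$, whence $K_{0}=a\cot\theta=1$. This normalization is what determines $r$.

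\begin{lemma}\label{lm:K}
Let $q(s)=r(r-\eta(s))/(1-r\eta(s))$, and let $\Delta$ denote the forward difference. For $j\geq1$,
\begin{equation}\label{eq:Kj}
K_{j}=K_{\infty}\Big(1+\frac{9r^{2}}{8\pi}\int_{-1}^{1}\frac{q(s)^{j-1}\,\omega(s)}{(1-r\eta(s))^{2}}\dd s\Big),
\end{equation}
and
\begin{equation}\label{eq:decay}
|\Delta^{l}(K_{j}-K_{\infty})|\leq C\delta^{l}r^{j},\qquad l=0,1,2.
\end{equation}
Moreover, $P=\re K$ extends continuously to the unit circle, where
\begin{equation}\label{eq:pos}
\big(\delta^{2}+|1-\zeta|^{2}\big)P(\zeta)\geq c\delta .
\end{equation}
\end{lemma}
\begin{proof}
We have
\[
\xi(\zeta)=r+\frac{1-r^{2}}{r(1-\zeta)},\qquad
\frac{1}{\xi(\zeta)-\eta}=\frac{r}{1-r\eta}\cdot\frac{1-\zeta}{1-q\zeta},\qquad
1-q=\frac{1-r^{2}}{1-r\eta}.
\]
Inserting these in Lemma \ref{lm:F}(ii) gives \eqref{eq:Kj}. Since $|\eta|\leq1$ and $\re\eta=1/2$, we have $|q|\leq r$, $|1-r\eta|\geq1/2$, and $|1-q|\leq4\delta$. This proves \eqref{eq:decay}. In particular,
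\begin{equation}\label{eq:split}
K(\zeta)=\frac{K_{\infty}}{2}\cdot\frac{1+\zeta}{1-\zeta}+K^{\circ}(\zeta)
\end{equation}
with $K^{\circ}$ holomorphic for $|\zeta|<1/r$, and $P=\re K^{\circ}$ on the unit circle.

For $|\zeta|=1$ and $\zeta\neq1$, the number $\xi(\zeta)-1=\delta(1+r\zeta)/(r(1-\zeta))$ has real part $\delta^{2}/(2r)$. Lemma \ref{lm:F}(iii) and \eqref{eq:comp} yield
\[
P(\zeta)\geq c\delta+\frac{cr}{\delta}\min\{1,|\xi(\zeta)-1|^{2}\}.
\]
If $r\leq1/2$ or $|1-\zeta|\geq1$, the first term gives \eqref{eq:pos}. Otherwise $\re\zeta>0$, so $|\xi(\zeta)-1|\geq\delta/|1-\zeta|$, and the second term gives \eqref{eq:pos}.
\end{proof}

For a sequence $(g_{k})$ in $H$, we write $\widehat g(\zeta)=\sum_{k}g_{k}\zeta^{k}$, with values in the complexification of $H$. Integrals without limits are taken against normalized arc length on the unit circle.

\begin{lemma}\label{lm:pars}
Let $(g_{k})_{k\geq n}$ be square summable and $s_{k}=\sum_{j=n}^{k}K_{k-j}g_{j}$. Then
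\begin{equation}\label{eq:p1}
\norm{g_{n}}^{2}+\sum_{k\geq n}\ip{\Delta g_{k}}{\Delta s_{k}}=\int|1-\zeta|^{2}P\,\norm{\widehat g}^{2}.
\end{equation}
If the sequence has finite support, then also
\begin{equation}\label{eq:p0}
\sum_{k\geq n}\ip{g_{k}}{s_{k}}=\frac{K_{\infty}}{2}\Big\lVert\sum_{k\geq n}g_{k}\Big\rVert^{2}+\int P\,\norm{\widehat g}^{2}.
\end{equation}
\end{lemma}
\begin{proof}
Extend both sequences by zero for $k<n$. Their backward differences have generating functions $(1-\zeta)\widehat g$ and $(1-\zeta)K\widehat g$, where $(1-\zeta)K$ is bounded on the unit disc. Since $s_{n}=g_{n}$, Parseval's identity gives \eqref{eq:p1}. For \eqref{eq:p0}, use \eqref{eq:split}. The first summand has coefficients $K_{\infty}(\frac12,1,1,\dots)$ and produces the square, and Parseval's identity applies to $K^{\circ}$.
\end{proof}

\section{The \eqref{AHA} differential system}\label{sec3}
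Before using this kernel, we treat the simplest moving anchor. It requires no differentiability and gives explicit exponents.

\begin{theorem}\label{th:ode}
Let $T:H\to H$ be monotone and Lipschitz on bounded sets, and let \eqref{E} hold with $Z=\{\bar z\}$. Let
\[
0<\varepsilon<\sqrt\alpha,\qquad\beta=2\varepsilon\,\frac{\alpha-\varepsilon^{2}}{\alpha+\varepsilon^{2}}.
\]
Then every solution of \eqref{AHA} is defined for all $t\geq0$ and satisfies
\[
\norm{z(t)-\bar z}^{2}+\norm{Tz(t)}^{2}=\OO(\e^{-\beta t})\quad\text{as $t\to+\infty$}.
\]
The largest value of $\beta$ is $2\varphi^{-5/2}\sqrt\alpha$, taken at $\varepsilon=\varphi^{-3/2}\sqrt\alpha$, where $\varphi=(1+\sqrt5)/2$.
\end{theorem}
\begin{proof}
Translate so that $\bar z=0$. The quantity $\beta\norm z^{2}+\varepsilon\norm w^{2}$ is nonincreasing, so solutions are global. Put $G=Tz/\varepsilon$, $u=z-w$, and $\kappa=\varepsilon/\sqrt\alpha$. Then $\norm z\leq\kappa\norm G$ and $\ip Gz\geq0$. Consider
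\[
V=\frac{2}{1-\kappa^{2}}\norm w^{2}+\norm{G+u}^{2}-2\norm u^{2}.
\]
We have $\dot z=-\varepsilon(G+u)$, $\dot u=\dot z-\beta u$, and $\frac{\mathrm d}{\mathrm dt}\norm w^{2}+\beta\norm w^{2}=\beta(\norm z^{2}-\norm u^{2})$. Hence, almost everywhere,
\begin{equation}\label{eq:Vdot}
\dot V+\beta V=-\frac2\varepsilon\ip{\dot G}{\dot z}-\frac{4\varepsilon}{1+\kappa^{2}}\big(\kappa^{2}\norm G^{2}-\norm z^{2}\big)\leq0 .
\end{equation}
Expanding $V$ gives
\[
V\geq\frac{\norm w^{2}}{1-\kappa^{2}}-2\ip wG+(1-\kappa^{2})\norm G^{2}+2\ip wz\geq2\ip wz .
\]
Therefore $\frac{\mathrm d}{\mathrm dt}\norm w^{2}+2\beta\norm w^{2}=2\beta\ip wz\leq\beta V(0)\e^{-\beta t}$, and $\norm w^{2}=\OO(\e^{-\beta t})$. The same expansion gives $(1-\kappa^{2})\norm G^{2}\leq V+4\norm w\norm G$, so $\norm G^{2}=\OO(\e^{-\beta t})$. Finally, $\kappa(1-\kappa^{2})/(1+\kappa^{2})$ is largest at $\kappa^{2}=\sqrt5-2=\varphi^{-3}$, where it equals $\varphi^{-5/2}$.
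\end{proof}

The discrete counterpart is a Halpern iteration with a constant weight.

\begin{theorem}\label{th:two}
Let $T$ be maximally monotone, and let \eqref{E} hold with $Z=\{\bar z\}$. Choose $p\in\ ]0,1[$ such that $\kappa:=a(1-p)/(1+p)<1$, and put $\sigma=(p^{2}+\kappa^{2})/(1+p^{2}\kappa^{2})$. Then the iteration
\[
z_{k}=Jy_{k},\qquad w_{k}=\sigma w_{k-1}+(1-\sigma)z_{k},\qquad y_{k+1}=p(2z_{k}-y_{k})+(1-p)w_{k},
\]
with $w_{-1}=y_{0}$, satisfies $\norm{z_{k}-\bar z}^{2}=\OO(\sigma^{k})$.
\end{theorem}
\begin{proof}
Let $\bar z=0$, $\nu=(1-p)/(1+p)$, $G_{k}=(y_{k}-z_{k})/\nu$, and $u_{k}=z_{k}-w_{k}$. Again $\norm{z_{k}}\leq\kappa\norm{G_{k}}$ and $\ip{G_{k}}{z_{k}}\geq0$. Set
\[
V_{k}=\frac{1+p^{2}}{1-\kappa^{2}}\norm{w_{k}}^{2}+p^{2}\norm{G_{k}}^{2}+2p\ip{G_{k}}{u_{k}}-p^{2}\norm{u_{k}}^{2}.
\]
Drop the index $k$, mark the index $k+1$ by a prime, and put $v=z'-w$. Then $u'=\sigma v$ and
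\[
\norm{w'}^{2}-\sigma\norm w^{2}=(1-\sigma)\big(\norm{z'}^{2}-\sigma\norm v^{2}\big).
\]
The definition of $\sigma$ gives $(1+p^{2})(1-\sigma)/(1-\kappa^{2})=1-p^{2}\sigma$ and $\kappa^{2}(1-p^{2}\sigma)=\sigma-p^{2}$. Using $\norm{z'}\leq\kappa\norm{G'}$, we obtain
\[
\sigma^{-1}V'-V\leq\norm{G'}^{2}-p^{2}\norm G^{2}-\norm v^{2}+p^{2}\norm u^{2}+2p\ip{G'}v-2p\ip Gu .
\]
The update of $y$ reads $v-pu=-\nu(G'+pG)$. So the four squares add up to
\[
-\nu^{-1}\ip{G'-pG}{v-pu}+\nu\ip{G'+pG}{v+pu}.
\]
Collecting terms and using $v-u=z'-z$ and monotonicity, we find
\[
\sigma^{-1}V'-V\leq-\frac{2p(1+p^{2})}{1-p^{2}}\ip{G'-G}{z'-z}\leq0 .
\]
On the other hand,
\[
V\geq\frac{\norm w^{2}}{1-\kappa^{2}}-2p\ip wG+p^{2}(1-\kappa^{2})\norm G^{2}+2p^{2}\ip wz\geq2p^{2}\ip wz .
\]
Squaring $\sigma w_{k-1}=w_{k}-(1-\sigma)z_{k}$ now yields
\[
\norm{w_{k}}^{2}+(1-\sigma)^{2}\norm{z_{k}}^{2}\leq\sigma^{2}\norm{w_{k-1}}^{2}+(1-\sigma)p^{-2}V_{0}\,\sigma^{k}.
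\]
Since $\sigma<1$, both $\norm{w_{k}}^{2}$ and $\norm{z_{k}}^{2}$ are $\OO(\sigma^{k})$.
\end{proof}

\begin{remark}\label{rm:gold}
With $\nu$ as in the proof,
\[
\frac{1-\sigma}{1+\sigma}=\frac{2\nu}{1+\nu^{2}}\cdot\frac{1-a^{2}\nu^{2}}{1+a^{2}\nu^{2}}.
\]
The choice $\nu=1/(1+2a^{2})$ gives $\sqrt\sigma<\sin\theta$ for every $a>0$. The choice $\nu=\varphi^{-3/2}/a$ gives $\ln(1/\sqrt\sigma)\sim2\varphi^{-5/2}/a$ as $a\to+\infty$.
\end{remark}

\section{Convergence rate estimates}\label{sec4}
Throughout this section, $T$ is maximally monotone, $Z\neq\emptyset$, and $(y_{k},z_{k},g_{k})$ is generated by \eqref{M}. Note that $g_{k}\in hTz_{k}$.

\begin{remark}\label{rm:anchor}
Let $N=2J-\id$ and $(K-1)/(K+1)=\sum_{j\geq1}\pi_{j}\zeta^{j}$. By Lemma \ref{lm:F}(iii), $K\neq-1$ on the closed unit disc. So the $\pi_{j}$ decay geometrically, and they sum to $1$ because $K(1)=\infty$. Comparing generating functions shows that \eqref{M} is equivalent to
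\[
y_{k}=\sum_{j=1}^{k}\pi_{j}Ny_{k-j}+\Big(\sum_{j>k}\pi_{j}\Big)y_{0}.
\]
The terms other than $\pi_{1}Ny_{k-1}$ form the moving anchor.
\end{remark}

\subsection{Convergence without an error bound}
Define
\[
v_{n}=y_{0}-K_{\infty}\sum_{j<n}g_{j},\qquad m_{n}=\sum_{j<n}r^{n-j}\norm{g_{j}},\qquad R_{n}=\sum_{k\geq n}\norm{g_{k}}^{2}.
\]
For fixed $n$ and all $k\geq n$, the iteration \eqref{M} gives
\begin{equation}\label{eq:dec}
z_{k}=v_{n}-s_{k}-\psi_{k},\qquad s_{k}=\sum_{j=n}^{k}K_{k-j}g_{j},\qquad\psi_{k}=\sum_{j<n}(K_{k-j}-K_{\infty})g_{j}.
\end{equation}
By \eqref{eq:decay},
\begin{equation}\label{eq:psi}
\norm{\Delta^{l}\psi_{k}}\leq C\delta^{l}r^{k-n}m_{n},\qquad l=0,1,2.
\end{equation}
In particular, $\norm{y_{n}-v_{n}}=\norm{\psi_{n}}\leq Cm_{n}$.

\begin{theorem}\label{th:weak}
For every value $a>0$ of the parameter, $\sum_{k}\norm{g_{k}}^{2}<+\infty$, and $z_{k}$ converges weakly to a point $z_{\infty}\in Z$.
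\end{theorem}
\begin{proof}
Let $z\in Z$ and $n\leq n'$. Sum the inequalities $\ip{g_{k}}{z_{k}-z}\geq0$ over $n\leq k\leq n'$, and use \eqref{eq:dec} and \eqref{eq:p0}. This gives
\begin{equation}\label{eq:A}
\frac{\norm{v_{n'+1}-z}^{2}}{2K_{\infty}}+\int P\,\Big\lVert\sum_{k=n}^{n'}g_{k}\zeta^{k}\Big\rVert^{2}\leq\frac{\norm{v_{n}-z}^{2}}{2K_{\infty}}-\sum_{k=n}^{n'}\ip{g_{k}}{\psi_{k}}.
\end{equation}
For $n=0$ the last sum vanishes. Since $P\geq c\delta$ by \eqref{eq:pos}, we get $R_{0}<+\infty$. Hence $g_{n}\to0$, $m_{n}\to0$, and $z_{n}-v_{n}\to0$.

For general $n$, \eqref{eq:psi} bounds the modulus of the last sum by $Cm_{n}\sqrt{R_{n}/\delta}$, which tends to zero. Taking the upper limit in $n'$ and then the lower limit in $n$ shows that $\norm{v_{n}-z}$ converges. So does $\norm{z_{n}-z}$. Every weak cluster point of $(z_{n})$ lies in $Z$, because $g_{n}\to0$ and $T$ is maximally monotone. Opial's lemma (Lemma \ref{lm:opial}) completes the proof.
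\end{proof}

\subsection{Acceleration under the error bound}
For small $\delta$, inequality \eqref{eq:A} controls mainly the low frequencies of $(g_{k})$. Monotonicity between consecutive iterates controls the high frequencies, and \eqref{eq:pos} joins the two estimates.

\begin{theorem}\label{th:acc}
Let \eqref{E} hold and let $a=1/(h\sqrt\alpha)$. Then, for every $n\geq0$,
\[
\norm{z_{n}-z_{\infty}}\leq C(1+a)\norm{g_{0}}\,\e^{-cn/(1+a)},
\]
and
\begin{equation}\label{eq:post}
\norm{y_{n}-z_{\infty}}+\norm{z_{n}-z_{\infty}}\leq C\big(\delta^{-1}\norm{g_{n}}+m_{n}\big).
\end{equation}
\end{theorem}
\begin{proof}
Fix $n$ and let $\widehat g=\sum_{k\geq n}g_{k}\zeta^{k}$. By \eqref{E}, $\dist(z_{n},Z)\leq a\norm{g_{n}}$, so
\[
\dist(v_{n},Z)\leq(1+a)\norm{g_{n}}+Cm_{n}.
\]
In \eqref{eq:A}, take for $z$ the projection of $v_{n}$ onto $Z$ and let $n'\to+\infty$. With \eqref{eq:comp}, we obtain
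\begin{equation}\label{eq:low}
\delta^{2}\int P\,\norm{\widehat g}^{2}\leq C\norm{g_{n}}^{2}+C\delta^{2}m_{n}^{2}+C\delta m_{n}\sqrt{\delta R_{n}}.
\end{equation}
Next, sum the inequalities $\ip{\Delta g_{k}}{\Delta z_{k}}\geq0$ over $k\geq n$. By \eqref{eq:dec}, \eqref{eq:p1}, a summation by parts, and \eqref{eq:psi},
\begin{equation}\label{eq:high}
\begin{split}
\int|1-\zeta|^{2}P\,\norm{\widehat g}^{2}
&\leq\norm{g_{n}}^{2}+\ip{g_{n}}{\Delta\psi_{n}}+\sum_{k\geq n}\ip{g_{k+1}}{\Delta^{2}\psi_{k}}\\
&\leq\norm{g_{n}}^{2}+C\delta m_{n}\norm{g_{n}}+C\delta m_{n}\sqrt{\delta R_{n}}.
\end{split}
\end{equation}
By \eqref{eq:pos}, the left-hand sides of \eqref{eq:low} and \eqref{eq:high} add up to at least $c\delta R_{n}$. Young's inequality then gives
\begin{equation}\label{eq:tail}
\delta R_{n}\leq C\big(\norm{g_{n}}^{2}+\delta^{2}m_{n}^{2}\big).
\end{equation}

Let $E_{n}=2R_{n}+\delta m_{n}^{2}$. Since $m_{n+1}=r(m_{n}+\norm{g_{n}})$ and $r+\delta=1$, convexity of the square gives $m_{n+1}^{2}\leq rm_{n}^{2}+\norm{g_{n}}^{2}/\delta$. Together with \eqref{eq:tail}, this yields
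\begin{equation}\label{eq:En}
E_{n}-E_{n+1}\geq\norm{g_{n}}^{2}+\delta^{2}m_{n}^{2}\geq c\delta E_{n}.
\end{equation}
Consequently, $E_{n}\leq\e^{-c\delta n}E_{0}\leq C\delta^{-1}\e^{-c\delta n}\norm{g_{0}}^{2}$. If $E_{k}>0$, then \eqref{eq:En} also gives
\[
\norm{g_{k}}\leq\sqrt{E_{k}-E_{k+1}}\leq\frac{E_{k}-E_{k+1}}{\sqrt{c\delta E_{k}}}\leq\frac{2}{\sqrt{c\delta}}\big(\sqrt{E_{k}}-\sqrt{E_{k+1}}\big),
\]
and $g_{k}=0$ if $E_{k}=0$. Thus $\sum_{k\geq n}\norm{g_{k}}\leq C\sqrt{E_{n}/\delta}$. It follows that $v_{n}$ converges strongly, necessarily to $z_{\infty}$, and that
\[
\norm{y_{n}-z_{\infty}}+\norm{z_{n}-z_{\infty}}\leq C\sqrt{E_{n}/\delta}.
\]
The bound on $E_{n}$ and \eqref{eq:comp} give the first assertion, and \eqref{eq:tail} gives the second.
\end{proof}

\subsection{The differentiable case}
We now use the fact that $K$ omits the half-disc $aD$ on the whole disc $|\zeta|<1/r$. The zero of $T$ still need not be unique.

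\begin{theorem}\label{th:exact}
Under the hypotheses of Theorem \ref{th:acc}, suppose that $J$ is Fr\'echet differentiable at $z_{\infty}$. Then
\[
\limsup_{k\to+\infty}\norm{z_{k}-z_{\infty}}^{1/k}\leq r.
\]
\end{theorem}
\begin{proof}
Let $Q=\id-J'(z_{\infty})$. Monotonicity gives $\ip{Qv}{v-Qv}\geq0$ for all $v$. The linear contraction $\id-Q$ has the same fixed vectors as its adjoint. Hence $H_{0}=\ker Q=\ker Q^{*}$, and $Q$ has dense range in $H_{1}=H_{0}^{\perp}$.

Since $Z$ is convex and $\id-J$ vanishes on it, $Z\subset z_{\infty}+H_{0}$. Apply \eqref{E} at $J(z_{\infty}+\tau v)$ with $v\in H_{1}$, divide by $\tau$, and let $\tau\downarrow0$. This gives $\norm{v-Qv}\leq a\norm{Qv}$. So the restriction $Q_{1}$ of $Q$ to $H_{1}$ is bounded below, and therefore invertible. The operator $B=Q_{1}^{-1}-\id$ is monotone with $\norm B\leq a$, so the spectrum of its complexification lies in $-aD$.

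Write $g_{k}=Q(y_{k}-z_{\infty})+e_{k}$. By differentiability and \eqref{eq:post},
\begin{equation}\label{eq:ek}
\norm{e_{k}}\leq\gamma_{k}\sum_{j\leq k}r^{k-j}\norm{g_{j}}\qquad\text{with $\gamma_{k}\to0$}.
\end{equation}
For $|\zeta|<1$, \eqref{M} reads $\widehat y=y_{0}/(1-\zeta)-(K-1)\widehat g$. Hence
\[
\big(\id+(K-1)Q\big)\widehat g=\frac{Q(y_{0}-z_{\infty})}{1-\zeta}+\widehat e .
\]
The operator on the left has the inverse $\id_{H_{0}}\oplus\,(K\id+B)^{-1}Q_{1}^{-1}$. Since $K$ omits $aD$, this inverse is holomorphic for $|\zeta|<1/r$, and its second block vanishes at $\zeta=1$. That zero cancels the pole on the right, because $Q(y_{0}-z_{\infty})\in H_{1}$.

Fix $s\in\ ]r,1[$ and let $U_{n}=\sum_{k\leq n}s^{-k}\norm{g_{k}}$. Comparing Taylor coefficients and using Cauchy's estimates, we find $M$ independent of $n$ such that
\[
U_{n}\leq M+M\sum_{k\leq n}s^{-k}\norm{e_{k}}.
\]
Choose $k_{0}$ with $M\gamma_{k}\leq(1-r/s)/2$ for $k\geq k_{0}$. By \eqref{eq:ek}, the terms with $k\geq k_{0}$ contribute at most $U_{n}/2$. So $(U_{n})$ is bounded and $\norm{g_{k}}=\OO(s^{k})$. By \eqref{eq:post}, $\norm{z_{k}-z_{\infty}}=\OO(s^{k})$, and $s>r$ was arbitrary.
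\end{proof}

\begin{corollary}\label{co:P}
The conclusion of Theorem \ref{th:exact} holds in each of the following cases:
\begin{enumerate}[(i)]
\item $T$ is the operator \eqref{eq:T} of problem \eqref{P}, it satisfies \eqref{E}, and $\nabla f$ is Fr\'echet differentiable at the solutions of \eqref{P};
\item $H$ is finite-dimensional and $T=T_{0}-p$, where $T_{0}$ is any maximally monotone operator satisfying \eqref{L} and $p$ lies outside a Lebesgue null set depending on $T_{0}$.
\end{enumerate}
\end{corollary}
\begin{proof}
If a continuous monotone map $S:H\to H$ is differentiable at $u$, then $\id+S'(u)$ is invertible, so the Lipschitz map $(\id+S)^{-1}$ is differentiable at $u+Su$. In case {\it (i)}, apply this to $S=hT$. In case {\it (ii)}, $T_{0}^{-1}$ is maximally monotone and Lipschitz, hence defined everywhere \cite{BC}. By Rademacher's theorem it is differentiable at almost every $p$. Apply the observation to $S=(hT)^{-1}$ at $u=0$, and use $J=\id-(\id+S)^{-1}$.
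\end{proof}

\begin{remark}
The proofs use \eqref{E} only at the iterates and near $z_{\infty}$. Since $g_{k}\to0$, linear convergence and Theorem \ref{th:exact} persist if \eqref{E} is assumed only for small $\norm g$. Every polyhedral operator with a zero satisfies such a bound for some $\alpha$ \cite{Rob}. If \eqref{E} holds with a constant other than the one used to choose $a$, only the constants in \eqref{eq:low} and its consequences change, so the convergence is still linear.
\end{remark}

\section{Lower bounds}\label{sec5}
In this section $H$ is infinite-dimensional. A \emph{method} is a deterministic rule that produces queries $y_{k}\in H$ and estimates $\tilde z_{k}\in H$ for $k\geq0$. Both may be arbitrary functions of $h$, $\alpha$, and the answers $Jy_{0},\dots,Jy_{k-1}$. We call an operator affine if its graph is an affine subspace.

In $\ell^{2}(\mathbb Z)$ or $\ell^{2}(\mathbb N_{0})$, let $H_{k}$ be the closed span of the basis vectors $e_{j}$ with $j<k$. A \emph{chain} is a monotone $a$-Lipschitz map $S$ of this space into itself such that
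\[
(\id+S)^{-1}H_{k}\subset H_{k+1}\qquad\forall k\geq0.
\]
By Lemma \ref{lm:resist}, any chain can be hidden from a given method as the inverse of $hT$.

\begin{theorem}\label{th:lower}
For every $a>0$ and every method, there is an affine maximally monotone operator satisfying \eqref{L}, with zero $\bar z\neq0$, such that
\[
\norm{\tilde z_{k}-\bar z}\geq r^{k}\norm{\bar z}\qquad\forall k\geq0.
\]
\end{theorem}
\begin{proof}
Identify $\ell^{2}(\mathbb Z)$ with the square integrable functions on $|u|=1$ that have real Fourier coefficients, so that $e_{j}=u^{j}$. Let $B$ be multiplication by $-K(1/(ru))$. This symbol has real Fourier coefficients and values in $-aD$. Hence $B$ is monotone and $\norm B\leq a$. Put
\[
S(g)=z^{*}+Bg,\qquad z^{*}=\frac{1}{1-ru}=\sum_{j\geq0}r^{j}e_{j}.
\]
Since $K$ is conformal with $K(0)=1$ and $K(1)=\infty$, the function
\[
\Lambda(\zeta)=\frac{\zeta}{(1-\zeta)(1-K(\zeta))}
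\]
is holomorphic for $|\zeta|<1/r$. It is continuous up to the boundary, where $\re K\leq0$. So $\Lambda(1/(ru))$ contains only nonpositive powers of $u$, and multiplication by it preserves each $H_{k}$. The solution of $g+S(g)=y$ is
\[
g=\frac{y-z^{*}}{1-K(1/(ru))}=\Lambda(1/(ru))\,\big((ru-1)y+1\big).
\]
It lies in $H_{k+1}$ whenever $y\in H_{k}$ and $k\geq0$. Thus $S$ is a chain with $\dist(S(0),H_{k})=r^{k}\norm{S(0)}$, and Lemma \ref{lm:resist} applies.
\end{proof}

A nonlinear operator can act as a different rotation at each scale. For large steps, this makes the problem strictly harder.

\begin{theorem}\label{th:rough}
For all sufficiently small $a>0$, there is a number $s=s(a)$, with $s(a)/a\to1$ as $a\to0$, that has the following property. For every method, there is a maximally monotone operator satisfying \eqref{L}, with zero $\bar z\neq0$, such that
\[
\norm{\tilde z_{k}-\bar z}\geq s^{k}\norm{\bar z}\qquad\forall k\geq0.
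\]
\end{theorem}
\begin{proof}
For small $s>0$, put $\gamma=4/\ln(1/s)$. Define $s=s(a)$ by
\[
a=\frac{s(1+2\gamma)}{1-s\gamma}.
\]
The right-hand side is continuous, increasing, and asymptotic to $s$ near $0$. So $s(a)$ exists for small $a$, and $s(a)/a\to1$.

For $g\in\ell^{2}(\mathbb N_{0})$ with coordinates $g_{j}$, let
\[
\Omega_{j}g=g_{j}e_{j+1}-g_{j+1}e_{j},\qquad\tau_{j}=\frac{\gamma}{2}\ln\frac{\norm g}{s^{j}},
\]
with $\tau_{j}=-\infty$ at $g=0$. Define $\Phi=\sum_{j\geq0}\Phi_{j}$, where
\[
\Phi_{j}(g)=
\begin{cases}
0&\text{if $\tau_{j}\leq-1$},\\
(1+\tau_{j})\Omega_{j}g&\text{if $-1\leq\tau_{j}\leq0$},\\
(1-\tau_{j})\Omega_{j}g-\tau_{j}s^{j}e_{j+1}&\text{if $0\leq\tau_{j}\leq1$},\\
-s^{j}e_{j+1}&\text{if $\tau_{j}\geq1$}.
\end{cases}
\]
Since $\norm{\Phi_{j}}\leq s^{j-1/2}$, the map $\Phi$ is continuous, and $\Phi(0)=0$.

The shells $\{|\tau_{j}|<1\}=\{s^{j+1/2}<\norm g<s^{j-1/2}\}$ are disjoint, and $\norm{\nabla\tau_{j}}=\gamma/(2\norm g)$. Hence, away from the origin and the spheres $\tau_{j}\in\{0,\pm1\}$, the derivative of $\Phi$ is a skew operator of norm at most $1$ plus an operator of norm at most $\gamma$. A segment that avoids the origin meets these spheres in finitely many points. Integrating along such segments and using continuity, we see that $\Phi+\gamma\id$ is monotone and $(1+2\gamma)$-Lipschitz. Therefore
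\[
S(g)=\frac{1}{1-s\gamma}\Big(\sum_{j\geq0}s^{j}e_{j}+s\Phi(g)+s\gamma g\Big)
\]
is monotone and $a$-Lipschitz. The equation $g+S(g)=y$ reads
\begin{equation}\label{eq:chain}
g+\sum_{j\geq0}s^{j}e_{j}+s\Phi(g)=(1-s\gamma)y .
\end{equation}

Let $y\in H_{k}$. The compression of $\id+S$ to $H_{k+1}$ is continuous and strongly monotone, so some $g\in H_{k+1}$ satisfies \eqref{eq:chain} in the coordinates $0,\dots,k$. We claim that
\begin{equation}\label{eq:claim}
\Phi_{j}(g)=-s^{j}e_{j+1}\qquad\forall j\geq k.
\end{equation}
This is clear if $\norm g\geq s^{k-1/2}$. Otherwise $\Phi_{j}(g)=0$ for $j<k$. Since $g_{k+1}=0$, the $k$th coordinate of $\Phi(g)$ then vanishes, and \eqref{eq:chain} gives $g_{k}=-s^{k}$. Hence $\Omega_{k}g=-s^{k}e_{k+1}$, $\tau_{k}\geq0$, and $\tau_{j}\geq2$ for $j>k$. This proves \eqref{eq:claim}.

By \eqref{eq:claim}, $g$ satisfies \eqref{eq:chain} in the remaining coordinates too. So $S$ is a chain with $\dist(S(0),H_{k})=s^{k}\norm{S(0)}$, and Lemma \ref{lm:resist} applies.
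\end{proof}

For a class $\mathcal T$ of maximally monotone operators on $H$ that have zeros, define the optimal factor
\[
r(\mathcal T)=\inf_{\text{methods}}\ \sup_{T\in\mathcal T}\ \limsup_{k\to+\infty}\dist(\tilde z_{k},Z)^{1/k}.
\]

\begin{corollary}\label{co:opt}
The optimal factor satisfies the following:
\begin{enumerate}[(i)]
\item for the class of operators that satisfy \eqref{E} and whose resolvent is Fr\'echet differentiable at each zero, $r(\mathcal T)=r$ for every $a>0$, and the same holds with \eqref{L} in place of \eqref{E};
\item for the class of all operators satisfying \eqref{L}, $r(\mathcal T)/\sin\theta\to1$ as $a\to0$, so $r(\mathcal T)>r$ for small $a$, and
\[
2\varphi^{-5/2}-o(1)\leq a\ln\frac{1}{r(\mathcal T)}\leq\frac{4}{3\sqrt3}+o(1)\qquad\text{as $a\to+\infty$}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part {\it (i)} combines Theorems \ref{th:exact} and \ref{th:lower}. In {\it (ii)}, Theorem \ref{th:rough} and Remark \ref{rm:gold} give $s(a)\leq r(\mathcal T)\leq\sin\theta$ for small $a$. The other assertions follow from Remark \ref{rm:gold}, Theorem \ref{th:lower}, and \eqref{eq:asy}.
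\end{proof}

\section{An example}\label{sec6}
We close with two copies of the bilinear problem used in \cite{BCNR}.

\begin{example}
Let $X=Y=\RR^{2}$, $f=0$, $A=\id$, and $b=(1,0)$. Then \eqref{L} holds with equality for $\alpha=1$, and $\bar z=(b,0)$.

{\bf A fixed anchor.} Let $\varepsilon$ be any continuous function, possibly generated by feedback, and let $z$ solve \eqref{AHT} with $(x_{2}(t_{0}),\lambda_{2}(t_{0}))\neq0$. Suppose that $\norm{z(t)-\bar z}=o(1/t)$. Then $x_{1}\to1$, and $\varepsilon=-(\dot x_{1}+\lambda_{1})/x_{1}$ for large $t$ gives $\int_{t_{0}}^{t}\varepsilon=o(\ln t)$. But the norm of $(x_{2},\lambda_{2})$ is a positive multiple of $\exp(-\int_{t_{0}}^{t}\varepsilon)$, which is then not $o(1/t)$. So the rate $\OO(1/t)$ of \cite{BCNR} cannot be improved within \eqref{AHT}.

{\bf A moving anchor.} For \eqref{AHA}, both terms in the middle expression of \eqref{eq:Vdot} vanish. If $w(0)=z(0)\neq\bar z$, then $V(0)>0$, so the exponent in Theorem \ref{th:ode} is exact.

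The table lists the guaranteed factors per resolvent evaluation for $h=1$, where $a=1$, and the exponents for small steps. The third row uses $p=\sqrt2-1$ at $a=1$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
&\text{factor at $a=1$}&\lim_{a\to+\infty}a\ln(1/\text{factor})\\\hline
\text{proximal point algorithm}&2^{-1/2}\approx0.707&0\\
\text{restarted Halpern iteration}&3^{-1/3}\approx0.693&1/\e\approx0.368\\
\text{Theorem \ref{th:two}}&3^{-1/2}\approx0.577&2\varphi^{-5/2}\approx0.601\\
\text{\eqref{M}, differentiable case}&1/2&4/(3\sqrt3)\approx0.770
\end{array}
\]
\end{example}

\section*{Appendix}
\renewcommand\thetheorem{A.\arabic{theorem}}\setcounter{theorem}{0}
Two auxiliary facts were used above. The first is Opial's lemma; see \cite{BC}.

\begin{lemma}\label{lm:opial}
Let $Z\subset H$ be nonempty. Suppose that $\norm{z_{k}-z}$ converges for each $z\in Z$, and that every weak sequential cluster point of $(z_{k})$ lies in $Z$. Then $(z_{k})$ converges weakly to a point of $Z$.
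\end{lemma}

The second adapts the resisting oracle of Nemirovsky \cite{Nem}; see also \cite{PR}.

\begin{lemma}\label{lm:resist}
Let $H$ be infinite-dimensional and let $S$ be a chain. For every method, there is a maximally monotone operator $T$ on $H$ satisfying \eqref{L} whose zero $\bar z$ obeys
\[
\norm{\bar z}=\norm{S(0)},\qquad\norm{\tilde z_{k}-\bar z}\geq\dist(S(0),H_{k})\quad\forall k\geq0.
\]
If $S$ is affine, then so is $T$.
\end{lemma}
\begin{proof}
For a linear isometry $U$ from the sequence space into $H$, define $T$ by $(hT)^{-1}=USU^{*}$. This map is monotone, $a$-Lipschitz, and defined on all of $H$. So $T$ is maximally monotone and satisfies \eqref{L}, and its zero is $\bar z=US(0)$. Its resolvent is $UJ_{0}U^{*}$, where $J_{0}=\id-(\id+S)^{-1}$ maps $H_{k}$ into $H_{k+1}$.

We choose the unit vectors $u_{j}=Ue_{j}$ in mutually orthogonal infinite-dimensional subspaces $W_{j}$ of $H$. Those with $j<0$, if any, are arbitrary. Once the method has produced $y_{k}$ and $\tilde z_{k}$, choose $u_{k}\in W_{k}$ orthogonal to $y_{0},\dots,y_{k}$ and $\tilde z_{0},\dots,\tilde z_{k}$, and answer
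\[
UJ_{0}\Big(\sum_{j<k}\ip{y_{k}}{u_{j}}e_{j}\Big).
\]
This answer involves only the vectors $u_{j}$ with $j\leq k$. For the completed isometry, $U^{*}y_{k}$ and $U^{*}\tilde z_{k}$ lie in $H_{k}$. Hence every answer equals $Jy_{k}$, and
\[
\norm{\tilde z_{k}-\bar z}\geq\norm{U^{*}\tilde z_{k}-S(0)}\geq\dist(S(0),H_{k}).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACS} J. K. Alcala, Y. T. Chow, and M. Sunkula, \emph{Moving anchor extragradient methods for smooth structured minimax problems}, arXiv preprint, 2023.
\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu, and M. Lubin, \emph{Faster first-order primal-dual methods for linear programming using restarts and sharpness}, Math. Program. \textbf{201} (2023).
\bibitem{Az} W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, \emph{Accelerating smooth games by manipulating spectral shapes}, AISTATS, 2020.
\bibitem{BCNR} F. Battahi, Z. Chbani, S. K. Niederl\"ander, and H. Riahi, \emph{Asymptotic behavior of the Arrow--Hurwicz differential system with Tikhonov regularization}, arXiv preprint, November 2024.
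\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex analysis and monotone operator theory in Hilbert spaces}, 2nd ed., Springer, 2017.
\bibitem{BN} R. I. Bo\c{t} and D.-K. Nguyen, \emph{Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals}, arXiv:2406.00852.
\bibitem{CS} J. P. Coleman and R. A. Smith, \emph{The Faber polynomials for circular sectors}, Math. Comp. \textbf{49} (1987).
\bibitem{CPS} R. Cominetti, J. Peypouquet, and S. Sorin, \emph{Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization}, J. Differential Equations \textbf{245} (2008).
\bibitem{DT} Y. Drori and A. Taylor, \emph{On the oracle complexity of smooth strongly convex minimization}, J. Complexity \textbf{68} (2022).
\bibitem{ENV} M. Eiermann, W. Niethammer, and R. S. Varga, \emph{A study of semiiterative methods for nonsymmetric systems of linear equations}, Numer. Math. \textbf{47} (1985).
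\bibitem{GNV} M. H. Gutknecht, W. Niethammer, and R. S. Varga, \emph{$k$-step iterative methods for solving nonlinear systems of equations}, Numer. Math. \textbf{48} (1986).
\bibitem{Ha} B. Halpern, \emph{Fixed points of nonexpanding maps}, Bull. Amer. Math. Soc. \textbf{73} (1967).
\bibitem{JSY} Z. Jia, Y. Shehu, and Y. Yao, \emph{Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding}, arXiv:2607.24643.
\bibitem{Ki} D. Kim, \emph{Accelerated proximal point method for maximally monotone operators}, Math. Program. \textbf{190} (2021).
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, \emph{Analysis and design of optimization algorithms via integral quadratic constraints}, SIAM J. Optim. \textbf{26} (2016).
\bibitem{Li} F. Lieder, \emph{On the convergence rate of the Halpern-iteration}, Optim. Lett. \textbf{15} (2021).
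\bibitem{LCYW} B. Liu, J. Cao, W. Yin, and Z. Wen, \emph{Restarted reflected Halpern acceleration for augmented primal-dual methods}, arXiv:2606.16552.
\bibitem{LY} H. Lu and J. Yang, \emph{Restarted Halpern PDHG for linear programming}, arXiv preprint, 2024.
\bibitem{Lu} F. J. Luque, \emph{Asymptotic convergence analysis of the proximal point algorithm}, SIAM J. Control Optim. \textbf{22} (1984).
\bibitem{Nem} A. S. Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity \textbf{8} (1992).
\bibitem{Ne} O. Nevanlinna, \emph{Convergence of iterations for linear equations}, Birkh\"auser, 1993.
\bibitem{PR} J. Park and E. K. Ryu, \emph{Exact optimal accelerated complexity for fixed-point iterations}, ICML, 2022.
\bibitem{Rob} S. M. Robinson, \emph{Some continuity properties of polyhedral multifunctions}, Math. Programming Stud. \textbf{14} (1981).
\bibitem{Ro} R. T. Rockafellar, \emph{Monotone operators and the proximal point algorithm}, SIAM J. Control Optim. \textbf{14} (1976).
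\bibitem{TY} M. Tao and X. Yuan, \emph{On the optimal linear convergence rate of a generalized proximal point algorithm}, J. Sci. Comput. \textbf{74} (2018).
\bibitem{YM} P. You and E. Mallada, \emph{Saddle flow dynamics: observable certificates and separable regularization}, American Control Conference, 2021.
\bibitem{ZF} G. Zames and P. L. Falb, \emph{Stability conditions for systems with monotone and slope-restricted nonlinearities}, SIAM J. Control \textbf{6} (1968).
\end{thebibliography}

\end{document}
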